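# Singling out fake posts with a finite crowd: an error floor and the exponential cost of crossing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warning mechanism guides the users of an online social network (OSN) through the fraction of fake tags that a post has received. Agarwal and Kavitha showed that it can identify real and fake posts with probability one in an infinite crowd, even when the normalized difference $d$ between the users' innate capacities is small. We ask how many tags $n$ this takes, and answer as $d\to0$ for their polynomial response function.

Any continuous or monotone mechanism with the probability-one guarantee is asymptotically no better than guessing until $n$ is exponential in $1/d$. We then fix a positive fraction of users who ignore the warning, small enough for the detection target to be reachable. Among all monotone mechanisms that miss fake posts with vanishing probability, we find the least limiting false-alarm probability. It equals $1$ for $n=O(d^{-2})$. It equals a constant $\varepsilon_*\in(0,1)$, given by a clipped Pólya urn, throughout $d^{-2}\ll n\le e^{o(1/d)}$. It then decreases along a curve that we identify, and reaches zero at $n=e^{t_*/d}$, with $t_*$ in closed form.

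## I. Introduction

A fake post does its damage among finitely many readers, so a detection scheme must act before the readers run out.

One approach uses the flags raised by users to select posts for fact-checking ([5], [6]). Another, introduced in [2] and developed in [3], [4], shows each user a warning computed from the fraction of earlier fake tags. This feedback amplifies a small innate ability to tell fake posts from real ones.

Agarwal and Kavitha [1] embed such a warning in a participation game with adversarial users. They construct an equilibrium with *actuality identification* (AI): in the limit, at least a fraction $\theta$ of the non-adversarial users tag a fake post as fake, and at most a fraction $\delta$ tag a real post as fake. In their experiments, a normalized difference of $d=1\%$ between the innate capacities is enough. The guarantees in [1]–[4] concern limiting fractions. To our knowledge, the number of tags needed by the best mechanism has not been studied.

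The tagging process is a generalized Pólya urn in the sense of [7]. For a given urn function, its possible limits ([7], [8]) and large deviations ([9]) are well understood. The cost of learning from a summary of the past has been studied for finite-memory tests [10] and for Bayesian readers of ratings [11]. Our problem differs in that (i) one warning must steer two nearly identical urns to different targets, (ii) it is optimized for the given $d$ and $n$, and (iii) it sees the fraction of fake tags but not their number.

An ordinary statistical test separates the two kinds of post with order $d^{-2}$ tags. We show that continuous or monotone AI mechanisms, including those of [1], need exponentially many (Theorem 1).

Our main result drops the AI requirement and optimizes over all monotone mechanisms, for a fixed fraction $\eta>0$ of users who ignore the warning (Theorem 2). It reveals a sharp threshold $\varepsilon_*$, of order $\eta$. For small miss probabilities, a false-alarm probability above $\varepsilon_*$ costs $\Theta(d^{-2})$ tags, while one below $\varepsilon_*$ costs $e^{\Theta(1/d)}$ tags. We find the exact exponent as the miss probability tends to zero (Theorem 3). All results are for the polynomial response function and the tagging dynamics of [1].

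## II. System description

We use the model of [1]. A post has actuality $u\in\{R,F\}$, real or fake. Users tag it one at a time. Each user is, independently,

- *adversarial*, with probability (w.p.) $\mu_a\in[0,1)$, and tags the post as real;
- of *type 1*, w.p. $\eta\in(0,1-\mu_a)$, and tags it as fake w.p. $\alpha_u$;
- of *type 2*, w.p. $m:=1-\eta-\mu_a$, and tags it as fake w.p. $\min\{1,c\,\alpha_u^a\omega^b\}$, where $\omega$ is the current warning.

The constants $a,b,c>0$, $\mu_a$ and $\alpha_R\in(0,1)$ are fixed. The small parameter is
$$d:=\frac{\alpha_F-\alpha_R}{\alpha_F}>0,\qquad\text{so that}\quad \alpha_F=\Delta\alpha_R<1,\quad \Delta:=\frac1{1-d}.$$

Let $X_{u,k}$ be the number of fake tags among the first $k$ tags. Put $\beta_{u,k}:=X_{u,k}/k$ and $\beta_{u,0}:=0$. A *mechanism* is a function $\omega:[0,1]\to[0,\infty)$, and user $k+1$ is offered the warning $\omega(\beta_{u,k})$. Given the past, that user's tag is fake w.p. $f_u(\beta_{u,k})$, where
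$$f_u(x):=\eta\alpha_u+m\min\{1,c\,\alpha_u^a\,\omega(x)^b\}.\tag{1}$$
We call $\omega$ *monotone* if it is non-decreasing, so that a fake tag never lowers the warning. The mechanism of [1], a multiple of $\beta^{1/b}$, is continuous and monotone.

### A. Objectives of the OSN

Fix $\alpha_R<\delta<\theta<1$. As in [1], the targets for the observed fractions are $\theta_a:=\theta(1-\mu_a)$ and $\delta_a:=\delta(1-\mu_a)$. After $n$ tags, the *miss* and *false-alarm* probabilities are
$$e_F:=P(\beta_{F,n}<\theta_a),\qquad e_R:=P(\beta_{R,n}>\delta_a).$$

**Definition 1.** A mechanism is *AI* if, for the given $d$ and $\eta$, both $e_F$ and $e_R$ tend to $0$ as $n\to\infty$.

**Definition 2.** The *crowd size* $N_d(\varepsilon,\xi)$ is the least $n$ for which some monotone mechanism has $e_R\le\varepsilon$ and $e_F\le\xi$.

The mechanism in Definition 2 may be discontinuous and may depend on every parameter, including $n$.

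## III. Participation game with a finite crowd

The fraction $\eta$ is an equilibrium outcome of the game in [1]. If a post is fake w.p. $p\in(0,1)$, the probability of success is $P_S=p(1-e_F)+(1-p)(1-e_R)>0$. With reward parameters $V>0$ and $\gamma>1$, the utilities of abstaining, of type 1 and of type 2 are
$$Q_{np},\qquad Q_p+\frac{VP_S}{1+(\gamma-1)m},\qquad Q_p-C_e+\frac{\gamma VP_S}{1+(\gamma-1)m}.$$
Here $Q_p\ge Q_{np}$, and $C_e>0$ is the cost of reading the warning. We keep the mean-field convention that each user takes $P_S$ and $m$ as given. The last two utilities are equal, and exceed the first, when
$$VP_S=C_e\Big(m+\frac1{\gamma-1}\Big).\tag{2}$$

This is the reward of [1, Theorem 1], rescaled by $P_S$. Thus every $\eta$ can be sustained as a Nash equilibrium under every mechanism, and for given $\gamma$ a larger $\eta$ is cheaper. We therefore treat $\eta$ as a parameter.

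## IV. Crowd size: analysis and design

All limits as $d\to0$ may be taken along any sequence. The lemmas and theorems are proved in the Appendix.

### A. Mechanisms that achieve AI

**Theorem 1.** *Let $d\to0$, and let $\eta\in(0,1-\mu_a)$, $\omega$ and $n$ depend on $d$ in any way. Suppose that each $\omega$ is AI and is continuous or monotone. If*
$$\limsup\, d\log n<\frac{\log(\theta/\delta)}{2\max\{1,a\}},$$
*then $\liminf\,(e_F+e_R)\ge1$.* ∎

A coin toss also has total error $1$. The theorem applies to every AI design produced by Algorithm 1 of [1].

The reason is that AI forces $f_R(x)\le x\le f_F(x)$ between the two targets. Both fractions then move at speed $O(d)$ on the time scale $\log k$.

### B. Tagging dynamics and the clipped urn

To see whether other mechanisms can be faster, define
$$\ell:=\eta\alpha_R,\qquad h:=\ell+m,\qquad G(x):=\ell+a(x-\ell).$$
Observe that $0<\ell<\delta_a$ and $h<1$. From now on we assume:

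**(P)** The fraction $\eta\in(0,1-\mu_a)$ does not depend on $d$, and $\theta_a<h$.

If instead $\theta_a>h$, then for small $d$ even the strongest warning leaves $f_F$ below the target.

Every function $f_R:[0,1]\to[\ell,h]$ arises from the mechanism
$$\omega=\Big(\frac{f_R-\ell}{mc\,\alpha_R^a}\Big)^{1/b},\tag{3}$$
which is continuous or monotone whenever $f_R$ is. By (1), $f_F=H\circ f_R$ for the non-decreasing function $H(x):=\Delta\ell+\min\{m,\Delta^a(x-\ell)\}$. Further,
$$0\le H(x)-x=O(d),\qquad H(x)=x+dG(x)+O(d^2).\tag{4}$$
The first estimate is uniform on $[\ell,h]$, and the second on compact subsets of $[\ell,h)$.

Write $[x]_y^z:=\min\{\max\{x,y\},z\}$. The *clipped Pólya urn* $(B_k)$ is the tagging process with $B_0=0$ and with $f_u$ replaced by
$$f_*(x):=[x]_\ell^{\theta_a}.$$
It does not depend on $d$.

**Lemma 1.** *Under (P), $B_k$ converges w.p. 1 to a limit $B\in[\ell,\theta_a]$. The law of $B$ has no atom in $(\ell,\theta_a]$ and gives positive mass to every open subinterval of $(\ell,\theta_a)$. Moreover,*
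$$\varepsilon_*:=P(B>\delta_a)\in(0,1)$$
*satisfies $c_1\eta\le\varepsilon_*\le c_2\eta$, with $c_1,c_2>0$ independent of $\eta$.* ∎

### C. Optimal monotone mechanisms

Define
$$t_*:=2\int_{\delta_a}^{\theta_a}\frac{dx}{G(x)}=\frac2a\log\frac{G(\theta_a)}{G(\delta_a)},$$
and, for $t\in[0,\infty]$,
$$y(t):=\min\Big\{\theta_a,\ \delta_a+\frac{G(\delta_a)}{a}\big(e^{at/2}-1\big)\Big\},\qquad \Phi(t):=P(B>y(t)).$$
For $t\le t_*$, the point $y(t)$ solves $2\int_{\delta_a}^{y}dx/G(x)=t$. By Lemma 1, $\Phi$ is continuous, decreases strictly from $\Phi(0)=\varepsilon_*$ to $\Phi(t_*)=0$, and vanishes afterwards.

**Theorem 2.** *Assume (P). Let $d\to0$, with $n$ depending on $d$.*

*(i) If $d^2n$ is bounded, then every sequence of mechanisms with $e_F\to0$ has $e_R\to1$.*

*(ii) Let $d^2n\to\infty$ and $d\log n\to t\in[0,\infty]$. Then every sequence of monotone mechanisms with $e_F\to0$ has*
$$\liminf e_R\ge\Phi(t).$$
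*Some sequence of continuous monotone mechanisms has $e_F\to0$ and $e_R\to\Phi(t)$.*

*(iii) If $t>t_*$ in (ii), the latter mechanisms can be chosen to be AI for all small $d$.* ∎

Thus $d^{-3}$ users and $e^{1/\sqrt d}$ users give the same optimal limiting performance. In terms of crowd size, there is a jump at $\varepsilon_*$.

**Theorem 3.** *Assume (P).*

*(i) If $\varepsilon_*<\varepsilon<1$ and $0<\xi<1-\varepsilon$, then $N_d(\varepsilon,\xi)=\Theta(d^{-2})$ as $d\to0$.*

*(ii) If $0<\varepsilon<\varepsilon_*$, let $t_\varepsilon\in(0,t_*)$ solve $\Phi(t_\varepsilon)=\varepsilon$. Then*
$$\lim_{\xi\downarrow0}\liminf_{d\to0}d\log N_d(\varepsilon,\xi)=\lim_{\xi\downarrow0}\limsup_{d\to0}d\log N_d(\varepsilon,\xi)=t_\varepsilon.\qquad\blacksquare$$

By (2), the OSN saves money when more users ignore the warning. Lemma 1 and Theorem 3 limit this saving. For a monotone mechanism to reach false-alarm probability $\varepsilon$ and arbitrarily small miss probability with a polynomial crowd, $\eta=O(\varepsilon)$ is necessary. Taking $\eta$ to be a small enough multiple of $\varepsilon$ is sufficient.

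The floor disappears if the warning may also depend on the number of tags. Suppose $d^2n\to\infty$, and choose $k_0=o(n)$ with $d^2k_0\to\infty$. Show warning $0$ unless $k\ge k_0$ and $\beta_{u,k}>(1+\Delta)\ell/2$. In that case, show a warning that saturates the response.

By Doob's inequality for reverse martingales, a Bernoulli running mean stays within $s$ of its expectation at all times $k\ge k_0$ w.p. at least $1-1/(4k_0s^2)$. Take $s=(\Delta-1)\ell/3$. With probability tending to $1$, a real post is never warned against, and a fake post is fully warned against from time $k_0$ on. Since $\ell<\delta_a$ and $h>\theta_a$, both errors vanish.

## V. Two specific mechanisms

The following design attains the floor with a quadratic crowd.

> **Algorithm 1: design for a quadratic crowd.** The input is a small $w>0$.
>
> 1. Set $\kappa:=G(\delta_a)/3$, $z:=\delta_a-\kappa d$ and $\sigma:=d^{1/3}$.
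> 2. For $D\ge0$, set $q(D):=\min\{D,\ \max\{\sigma,D/4\},\ w\}$.
> 3. Set
> $$f_R(x):=\begin{cases}\max\{\ell,\ x+q(z-x)\},&x\le z,\\ z,&z\le x\le\delta_a,\\ \min\{x+w,\ \theta_a+2w\},&x\ge\delta_a+\kappa d/4,\end{cases}$$
> and interpolate linearly on $[\delta_a,\delta_a+\kappa d/4]$.
> 4. Obtain $\omega$ from (3).

Since $q$ is 1-Lipschitz, this mechanism is continuous and monotone.

**Theorem 4.** *Assume (P) and let $\varepsilon>0$. There exist $w,C>0$ such that, for all small $d$, Algorithm 1 gives $e_F\le\varepsilon$ and $e_R\le\varepsilon_*+\varepsilon$ for every $n\ge C/d^2$.* ∎

The slope $1/4$ comes from Pemantle's work on touchpoints [8]: an urn can approach a fixed point from one side without crossing it when the restoring slope is below $1/2$. We use this slow approach to build up a deficit of order $1/d$ fake tags. On the flat part of $f_R$, the deficit then serves as the boundary of a one-sided sequential test in the sense of Wald [12]. A fake post clears the deficit within $O(d^{-2})$ tags, while a real post rarely clears it at all. The floor $\varepsilon_*$ is the probability that the early tags carry a real post above $\delta_a$ before the test begins.

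For an exponential crowd, take an interval $J\subset(\ell,\theta_a)$ close to $[\delta_a,y(t)]$ and use
$$f_R(x):=\Big[x-\tfrac d2G(x)+\min\{\sqrt d,\ \tfrac12\operatorname{dist}(x,J)\}\Big]_\ell^{\theta_a+3\sqrt d}.\tag{5}$$
On $J$, this splits the available drift $dG$ equally between lowering real posts and raising fake ones. The equal split explains the factor $2$ in $t_*$.

For a sense of scale, the experiments of [1] have $\theta=0.75$, $\delta\le0.31$ and $a\in[2,3]$. For every $\eta$ satisfying (P), this gives $t_*\ge\frac2a\log(\theta/\delta)>0.58$. At $d=0.01$, therefore, $e^{t_*/d}>10^{25}$, whereas $d^{-2}=10^4$. These figures evaluate the leading terms only and are not finite-$d$ bounds.

## VI. Conclusion

We studied how large a crowd the warning mechanisms of [1] need when users can barely tell fake posts from real ones. Continuous or monotone AI mechanisms need an exponential crowd. Under (P) and for small miss probabilities, monotone mechanisms need a quadratic crowd above the false-alarm floor $\varepsilon_*$ and an exponential crowd below it.

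We have not determined the best exponent for a fixed miss probability. Non-monotone mechanisms are covered only by Theorem 1, when continuous and AI, and by Theorem 2(i).

## References

[1] K. Agarwal and V. Kavitha, "Single-out fake posts: participation game and its design," arXiv:2303.08484, 2023.

[2] S. Kapsikar, I. Saha, K. Agarwal, V. Kavitha and Q. Zhu, "Controlling fake news by collective tagging: a branching process analysis," *IEEE Control Systems Letters*, vol. 5, 2021.

[3] K. Agarwal and V. Kavitha, "Robust fake-post detection against real-coloring adversaries," *Performance Evaluation*, vol. 162, 2023.

[4] K. Agarwal, "Limiting behaviour of branching processes and online social networks," arXiv:2406.08594, 2024.

[5] S. Tschiatschek, A. Singla, M. Gomez-Rodriguez, A. Merchant and A. Krause, "Fake news detection in social networks via crowd signals," arXiv:1711.09025, 2017.

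[6] J. Kim, B. Tabibian, A. Oh, B. Schölkopf and M. Gomez-Rodriguez, "Leveraging the crowd to detect and reduce the spread of fake news and misinformation," arXiv:1711.09918, 2017.

[7] B. M. Hill, D. Lane and W. Sudderth, "A strong law for some generalized urn processes," *Ann. Probab.*, vol. 8, pp. 214–226, 1980.

[8] R. Pemantle, "When are touchpoints limits for generalized Pólya urns?" *Proc. Amer. Math. Soc.*, vol. 113, pp. 235–243, 1991.

[9] S. Franchini, "Large deviations for generalized Polya urns with arbitrary urn function," *Stochastic Process. Appl.*, vol. 127, 2017.

[10] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, 1970.

[11] D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar, "Learning from reviews: the selection effect and the speed of learning," *Econometrica*, vol. 90, 2022.

[12] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

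## VII. Appendix

Constants never depend on $d$, and $d$ is taken small once they have been chosen.

An *urn with function $f$* is the process $X_{k+1}=X_k+1\{U_{k+1}\le f(\beta_k)\}$, where $\beta_k=X_k/k$ and the $U_k$ are independent and uniform on $[0,1]$. Let $\mathcal F_k:=\sigma(U_1,\dots,U_k)$. We drive all urns by the same uniforms. Since two counts can change order only from a tie, urns with functions $f$ and $f'$ satisfy:

- **(C1)** If $X_K\le X'_K$, and $f(\beta_k)\le f'(\beta'_k)$ at every $k\in[K,n)$ with $X_k=X'_k$, then $X_n\le X'_n$.
- **(C2)** Let both urns start at time $0$. If $f\le f'+w$, then $X_K\le X'_K$ w.p. at least $1-Kw$. If $|f-f'|\le w$, then they agree up to time $K$ w.p. at least $1-Kw$.

Put $g(x):=f(x)-x$, and likewise $g_u$ and $g_*$. Then
$$\beta_{k+1}=\beta_k+\frac{g(\beta_k)+\zeta_{k+1}}{k+1},$$
where the $\zeta_k$ are martingale differences with conditional variance at most $1/4$. For $K\ge1$, define
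$$W_K:=\frac1K+\sup_{K\le i\le j}\Big|\sum_{k=i}^{j-1}\frac{\zeta_{k+1}}{k+1}\Big|,\qquad \Lambda(K,n):=\sum_{k=K}^{n-1}\frac1{k+1}.$$
We write $W^u_K$ when the post needs to be specified. Note that $W_K$ is non-increasing in $K$, and that $\log(n/K)-1/K\le\Lambda(K,n)\le\log(n/K)$. For every $\rho>0$,
$$P(W_K\ge\rho\mid\mathcal F_K)\le\frac4{K\rho^2}.\tag{6}$$
This is trivial for $\rho<2/K$. Otherwise, the event requires a martingale of total variance at most $1/(4K)$ to have maximal deviation at least $\rho/4$, and Doob's inequality applies.

**Lemma 2.** *The following hold on every path. Conditions on $g$ refer only to points of $[0,1]$.*

*(a) Let $v\ge0$, and let $g\le v$ on $I=(x,x+s)$. If $\beta_K\le x$ and $\beta_n\ge x+s$ for some $n>K$, then*
$$s\le W_K+vL(I),\qquad\text{where } L(I):=\sum_{k=K}^{n-1}\frac{1\{\beta_k\in I\}}{k+1}.$$

*(b) Let $x\le y$, and let $g\ge v\ge0$ on $[x-\rho,y)$. If $\beta_K\ge x$ and $W_K\le\rho$, then for all $n\ge K$,*
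$$\beta_n\ge\min\{x+v\Lambda(K,n),\,y\}-\rho.$$

*(c) Let $x_0<\dots<x_j$, and let $g\ge v_i>0$ on $[x_{i-1}-2\rho,x_i)$ for each $i\ge1$. If $\beta_K\ge x_0$ and $W_K\le\rho$, then $\beta_n\ge x_j-\rho$ whenever*
$$\Lambda(K,n)\ge\frac jK+\sum_{i=1}^j\frac{x_i-x_{i-1}+\rho}{v_i}.$$

*The mirror statements, obtained by considering $1-\beta_k$, also hold.*

*Proof.* (a) Let $j$ be the first time after $K$ with $\beta_j\ge x+s$, and let $i$ be the last time before $j$ with $\beta_i\le x$. Then $\beta_{i+1}\le x+1/K$, and $\beta_k\in I$ for $i<k<j$. Sum the increments from time $i+1$ to time $j$.

(b) By induction, assume $\beta_k\ge x-\rho$ for $K\le k<n$. If all these $\beta_k$ are below $y$, sum the increments from $K$ to $n$. Otherwise, let $i<n$ be the last time with $\beta_i\ge y$. Then $\beta_{i+1}\ge y-1/K$, and the drift is non-negative for $i<k<n$. Hence $\beta_n\ge y-W_K$.

(c) Apply (b) successively with $x=x_{i-1}-\rho$ and $y=x_i$. Each stage exceeds its required amount of $\Lambda$ by at most $1/K$. ∎

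By (a), an interval of length $s$ on which $g\le0$ cannot be crossed upwards after time $K$ if $W_K<s$. We call such an interval, or its mirror image, a *barrier*. If $f$ is non-decreasing, a single point creates a barrier:
$$\begin{aligned}g(x)\le-s&\ \Longrightarrow\ g\le0\text{ on }(x-s,x),\\ g(x)\ge s&\ \Longrightarrow\ g\ge0\text{ on }(x,x+s).\end{aligned}\tag{7}$$

**Proof of Lemma 1:** An urn with a continuous function converges w.p. 1 to a fixed point of that function [7]. Hence $B$ exists and lies in $[\ell,\theta_a]$.

Let $I\subset(\ell,\theta_a)$ be an open interval. Since $0<f_*<1$, the fraction $B_K$ is within $1/K$ of the midpoint of $I$ with positive probability. As $g_*=0$ on $I$, (6) with $K$ large gives $P(B\in I)>0$.

If $B=x\in(\ell,\theta_a)$, then from some time and state onwards the process coincides with a classical Pólya urn. There are countably many such times and states, and each classical urn has a Beta limit. So $P(B=x)=0$.

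For the point $\theta_a$ we use a standard non-convergence argument (compare [8]). While $B_k>\theta_a$, the quantity $k(B_k-\theta_a)$ moves as a centred non-degenerate random walk. Hence $B_k\le\theta_a$ infinitely often. At such a time $k$, if $k$ is large, the bound $f_*\le\theta_a$ and the central limit theorem give
$$P(B_{2k}\le\theta_a-3/\sqrt k\mid\mathcal F_k)\ge c_0$$
for a constant $c_0>0$. By (6), $P(W_{2k}<2/\sqrt k\mid\mathcal F_{2k})\ge1/2$. On these two events, the barrier $(\theta_a-3/\sqrt k,\ \theta_a-1/\sqrt k)$ is never crossed after time $2k$. Thus $P(B<\theta_a\mid\mathcal F_k)\ge c_0/2$ infinitely often, and Lévy's zero-one law gives $B<\theta_a$ w.p. 1.

It remains to bound $\varepsilon_*$. The first tag is fake w.p. $\ell$. By (C1), the process then dominates the urn with function $\min\{x,\theta_a\}$ started from $X_1=1$, which does not depend on $\eta$. That urn starts with $K$ fake tags w.p. $\theta_a^{K-1}$. For $K$ large, a barrier then keeps it above $(\delta_a+\theta_a)/2$ w.p. at least $1/2$. So $\varepsilon_*\ge c_1\eta$.

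Conversely, $g_*\le\ell$ gives $EB_k\le\ell(1+\log k)$. We also have $(x-\ell)g_*(x)\le0$, $f_*(x)\le\ell+x$, and $(T-x)^2\le T+x$ for $T\in\{0,1\}$. Therefore, for $k\ge1$,
$$E(B_{k+1}-\ell)^2\le E(B_k-\ell)^2+\frac{\ell+2EB_k}{(k+1)^2}.$$
Since $E(B_1-\ell)^2\le\ell$, summing gives $E(B-\ell)^2\le C\ell$ for an absolute constant $C$. Finally, $\delta_a-\ell\ge(\delta-\alpha_R)(1-\mu_a)$, so Markov's inequality gives $\varepsilon_*\le c_2\eta$. ∎

**Proof of Theorem 1:** We first show that $g_R\le0\le g_F$ on $(\delta_a,\theta_a)$. Suppose $g_F(x)<0$ at such a point. By continuity or by (7), some interval $(x-s,x)\subset(0,1)$ is a barrier. Take $K\ge8/s^2$. Since $f_F<1$, with positive probability the first $K$ tags are real and $W_K<s$. Then $\beta_{F,k}<x$ for all $k\ge K$, which contradicts AI. The argument for $g_R$ is symmetric and uses $f_R>0$.

Let $\Gamma:=\Delta^{\max\{1,a\}}-1=\max\{1,a\}\,d+O(d^2)$. By (1), $f_R\le f_F\le(1+\Gamma)f_R$ for every $\eta$. Consequently,
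$$g_F(x)\le\Gamma x\quad\text{and}\quad g_R(x)\ge-\Gamma x\qquad\text{on }(\delta_a,\theta_a).$$

Take $K:=\lceil d^{-1/2}\rceil$. By (C2) and (6), with probability tending to $1$ the two urns agree up to time $K$ and both have $W_K\le K^{-1/3}$. Suppose that on this event both targets are met at time $n$. Then $n>K$.

Put $x_0:=\sqrt{\delta_a\theta_a}$. After time $K$, either the $F$-urn crosses $[x_0,\theta_a]$ upwards or the $R$-urn crosses $[\delta_a,x_0]$ downwards. Divide the crossed interval into $j$ cells $(x,\lambda x)$, where $\lambda:=(\theta/\delta)^{1/(2j)}$. By Lemma 2(a), each cell has $\Gamma L\ge1-1/\lambda-o(1)$. Summing over the cells,
$$\Gamma\log n\ge j(1-1/\lambda)-o(1).$$
As $j\to\infty$, $j(1-1/\lambda)\to\frac12\log(\theta/\delta)$. So a large fixed $j$ contradicts the hypothesis. The probability that both targets are met therefore tends to $0$, and that probability is at least $1-e_F-e_R$. ∎

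**Proof of Theorem 2:** The proof is in three steps.

*Step 1: part (i).* The values of $f_R$ and $f_F$ lie in $[\ell,(1+h)/2]$ and differ by $O(d)$. Let $Z$ be the likelihood ratio of the first $n$ tags under $R$ relative to $F$. Each tag contributes a factor whose conditional second moment under $F$ is
$$1+\frac{(f_F-f_R)^2}{f_F(1-f_F)}\le1+Cd^2.$$
Hence $E_FZ^2\le e^{Cd^2n}$. Apply the Cauchy–Schwarz inequality to $Z$ and to $Z-1$ on the event $\{\beta_n\le\delta_a\}$. This gives the standard bounds
$$(1-e_R)^2\le e^{Cd^2n}e_F,\qquad 1-e_R-e_F\le\big(e^{Cd^2n}-1\big)^{1/2}.\tag{8}$$
The first proves (i).

*Step 2: part (ii).* The lower bound is trivial for $t\ge t_*$, and is Lemma 3 below for $t<t_*$. For $t=0$, it is attained by Theorem 4, on letting $\varepsilon\to0$ slowly enough.

Let $t>0$, and fix $y\in(\delta_a,y(t))$. Choose $\rho>0$ such that
$$J:=[\delta_a-2\rho,\ y+2\rho]\subset(\ell,\theta_a)\qquad\text{and}\qquad 2\int_J\frac{dx}{G(x)}<t.$$
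Use (5). This $f_R$ is continuous and non-decreasing, and it tends to $f_*$ uniformly. By (4):

- $g_F\ge\sqrt d/2$ at the points of $[0,\theta_a+\sqrt d]$ at distance at least $2\sqrt d$ from $J$;
- $g_F\ge dG/2-O(d^{3/2})$ within distance $4\sqrt d$ of $J$;
- $g_R=-dG/2$ on $J$.

Let $K':=\lceil d^{-7}\rceil$. Then $d\Lambda(K',n)\to t$, and by (6) each urn has $W_{K'}\le d^3$ w.p. at least $1-4d$.

Divide the $3\sqrt d$-neighbourhood of $J$ into $j$ equal cells. Add two outer cells to obtain a partition of $[0,\theta_a+\sqrt d]$. Apply Lemma 2(c) to the $F$-urn from time $K'$, with noise bound $d^3$. The outer cells contribute $O(d^{-1/2})$ to the required $\Lambda$. The inner cells contribute at most $(S_j+o(1))/d$, where $S_j$ is the upper Riemann sum of $2/G$ over $j$ equal cells of $J$. For a large fixed $j$ we have $S_j<t$. Hence $\beta_{F,n}\ge\theta_a+\sqrt d-d^3$ w.p. at least $1-4d$, and $e_F\to0$.

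For the real post, fix $K$. On $\{\beta_{R,K}\le y,\ W_K<\rho\}$, the barrier $(y,y+\rho)$ gives $\beta_{R,K'}<y+\rho$. If also $W_{K'}\le d^3$, the mirror of Lemma 2(c), with a fine fixed partition of $[\delta_a-\rho,y+\rho]$, gives $\beta_{R,n}\le\delta_a$. By (C2) and (6),
$$\limsup e_R\le P(B_K>y)+\frac4{K\rho^2}.$$
Letting $K\to\infty$ gives $\limsup e_R\le P(B\ge y)$. By Lemma 1, this tends to $\Phi(t)$ as $y\uparrow y(t)$. A diagonal choice of mechanisms completes (ii).

*Step 3: part (iii).* Choose $\rho>0$ with $\ell<\delta_a-4\rho$, $\theta_a+4\rho<h$ and $2\int_{\delta_a-3\rho}^{\theta_a+3\rho}dx/G(x)<t$. Set
$$f_R(x):=\big[x-\tfrac d2G(x)\big]_{\delta_a-2\rho}^{\theta_a+2\rho}.$$
By (4):

- $g_F\ge\rho$ on $[0,\delta_a-3\rho]$, and $g_F\ge dG/2-O(d^2)$ on $[\delta_a-4\rho,\theta_a+\rho]$;
- $g_R\le-\rho$ on $[\theta_a+3\rho,1]$, and $g_R\le-dG/2$ on $[\delta_a-\rho,\theta_a+4\rho]$.

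Lemma 2(c) and its mirror, applied from time $K'$ as in Step 2, give $e_F\le4d$ and $e_R\le4d$.

Now fix a small $d$. Then $g_F$ has a positive lower bound on $[0,\theta_a+\rho]$, and $g_R$ has a negative upper bound on $[\delta_a-\rho,1]$. By (6), $W_K\to0$ w.p. 1. Lemma 2(b) and its mirror give $\liminf_k\beta_{F,k}\ge\theta_a+\rho$ and $\limsup_k\beta_{R,k}\le\delta_a-\rho$ w.p. 1. So the mechanism is AI. ∎

**Lemma 3.** *Assume (P) and let $0\le t<t_*$. If $\limsup d\log n\le t$, then every sequence of monotone mechanisms with $e_F\to0$ has $\liminf e_R\ge\Phi(t)$.*

*Proof.* Put $c_0:=(1-h)/2$. The first $K$ tags of a fake post are all real w.p. at least $c_0^K$. In particular, $e_F\to0$ forces $n\to\infty$.

*Claim 1: $f_F(x)\ge x-o(1)$ uniformly on $[0,\theta_a]$, and $f_R\ge f_*-o(1)$ uniformly on $[0,1]$.*

Suppose that along a subsequence $g_F(x)\le-s$ for some $x=x(d)\le\theta_a$ and a fixed $s>0$. By (7), $(x-s,x)$ is a barrier, and $x-s\ge f_F(x)\ge0$. Fix $K\ge8/s^2$. The event $\{\beta_{F,K}=0,\ W_K<s\}$ has probability at least $c_0^K/2$ and implies a miss. This contradiction proves the first assertion. The second follows from monotonicity, (4) and $f_R\ge\ell$.

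Now fix $y\in(y(t),\theta_a)$. Take $\rho>0$ so small that $\delta_a+\rho<y$, $y+\rho<\theta_a$ and
$$2\int_{\delta_a+\rho}^{y}\frac{dx}{G(x)}>t.\tag{9}$$
Fix $K\ge128/\rho^2$. Define
$$w:=\max\Big\{d,\ \sup_{[\delta_a+\rho,\,y+\rho]}(-g_F)\Big\},\qquad K':=\lceil w^{-7}\rceil.$$
By Claim 1, $w\to0$, and hence $w\log K'\to0$. Consider the events
$$\begin{aligned}A_F&:=\{\beta_{F,K}=0,\ W^F_K<\rho/4,\ W^F_{K'}<w^3\},\\ A_R&:=\{\beta_{R,K}\ge y+\rho,\ W^R_K<\rho/4,\ W^R_{K'}<w^3\}.\end{aligned}$$
By (6), (C2) and Claim 1,
$$\liminf P(A_F)\ge\frac{c_0^K}2,\qquad \liminf P(A_R)\ge P(B_K\ge y+\rho)-\frac{64}{K\rho^2}.\tag{10}$$

*Claim 2: for small $d$, every path in $A_R$ has $\beta_{R,n}>\delta_a$.*

Suppose not, and fix an $R$-path in $A_R$ with $\beta_{R,n}\le\delta_a$. Since $e_F\to0$, (10) also provides an $F$-path in $A_F$ with $\beta_{F,n}\ge\theta_a$.

By (4) and the definition of $w$, we have $g_R\ge-Cw$ on $[\delta_a+\rho,y+\rho]$. For small $d$, $\rho/4+Cw\log K'<\rho/2$. The mirror of Lemma 2(a) therefore shows that
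$$\beta_{R,k}>y+\rho/2\qquad\text{for }K\le k\le K'.$$
In particular, $n>K'$. If $g_R(x)>w$ at some $x\in[\delta_a,y]$, then (7) gives a barrier of length $w>w^3$, which the $R$-path would have to cross after time $K'$. Hence $g_R\le w$ on $[\delta_a,y]$.

It follows from (4) that $g_F\le Cw$ on $[\delta_a,y]$. By Lemma 2(a),
$$\beta_{F,K'}<\delta_a+\rho/2.$$
If $w>d$, then $g_F(x)\le-w/2$ at some $x\in[\delta_a+\rho,y+\rho]$. By (7) there is then a barrier of length $w/2>w^3$, which the $F$-path would have to cross after time $K'$. Hence $w=d$.

We now have $f_R(x)=x+O(d)$ on $[\delta_a+\rho,y]$. By (4),
$$g_F(x)-g_R(x)=dG(x)+O(d^2)\qquad\text{on }[\delta_a+\rho,y].\tag{11}$$
Let $s:=d^2$, and let $x_i:=\delta_a+\rho+is$ run over the grid points in this interval. Put
$$v_i^F:=g_F(x_i)+s,\qquad v_i^R:=s-g_R(x_i).$$
Monotonicity gives $g_F\le v^F_i$ on $(x_i-s,x_i)$ and $g_R\ge-v^R_i$ on $(x_i,x_i+s)$.

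Between times $K'$ and $n$, the $F$-path crosses every cell of the first kind upwards, and the $R$-path crosses every cell of the second kind downwards. Both paths have $W_{K'}<d^3=ds$. So Lemma 2(a) forces $v_i^u>0$, and gives $L\ge(1-d)s/v_i^u$ for the corresponding cell. For each path the cells are disjoint, so their values of $L$ sum to at most $\log n$. Using $1/v+1/v'\ge4/(v+v')$ and (11), we obtain
$$2\log n\ \ge\ (1-d)\sum_i\Big(\frac s{v_i^F}+\frac s{v_i^R}\Big)\ \ge\ (1-d)\sum_i\frac{4s}{dG(x_i)+O(d^2)}\ =\ \frac{4+o(1)}d\int_{\delta_a+\rho}^y\frac{dx}{G(x)}.$$
This contradicts (9) and proves Claim 2.

Thus $e_R\ge P(A_R)$ for small $d$. Letting $K\to\infty$ in (10) gives $\liminf e_R\ge P(B>y+\rho)$. Finally, let $\rho\downarrow0$ and $y\downarrow y(t)$. ∎

**Proof of Theorem 3:** In (i), the upper bound follows from Theorem 4, and the lower bound from the second inequality in (8).

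For (ii), let $t>t_\varepsilon$, so that $\Phi(t)<\varepsilon$. Theorem 2(ii) with $n=\lceil e^{t/d}\rceil$ gives $\limsup_d d\log N_d(\varepsilon,\xi)\le t$ for every $\xi>0$.

Now let $0<t<t_\varepsilon$, and suppose that $\liminf_d d\log N_d(\varepsilon,\xi)<t$ for every $\xi>0$. A diagonal choice gives a sequence $d\to0$ and monotone mechanisms with $d\log n\le t$, $e_F\to0$ and $e_R\le\varepsilon<\Phi(t)$. This contradicts Lemma 3. Since $N_d(\varepsilon,\xi)$ is non-increasing in $\xi$, the result follows. ∎

**Proof of Theorem 4:** Assume $\varepsilon<1$. It suffices to prove $e_R\le\varepsilon_*+5\varepsilon$ and $e_F\le3\varepsilon$. The proof is in three steps.

*Step 1: a linear urn.* Fix $s\in(0,\delta_a/5)$ and $K\ge1/s$. Consider the urn with function $f^\circ(x):=x+(z-x)/4$, and put $D_k:=z-\beta^\circ_k$. Start it at time $K$ from a state with $D_K\in[2s,3s]$. Define
$$\pi_k:=\prod_{i=K+1}^k\Big(1-\frac1{4i}\Big).$$
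The inequalities $(1-1/i)^{1/4}\le1-1/(4i)\le(1+1/i)^{-1/4}$ give
$$(K/k)^{1/4}\le\pi_k\le\min\{1,(2K/k)^{1/4}\}.$$
The process $D_k/\pi_k$ is a martingale of total variance at most $\sum_{k>K}\frac14k^{-2}(k/K)^{1/2}\le1/(2K)$. By Doob's inequality, w.p. at least $1-1/(2Ks^2)$,
$$s\pi_k\le D_k\le4s\pi_k\qquad\text{for all }k\ge K.\tag{12}$$

*Step 2: the real post.* We choose the constants in the following order.

- By Lemma 1, choose $s>0$ with $\ell<\delta_a-5s$ and $P(B<\delta_a-4s)\ge1-\varepsilon_*-\varepsilon$.
- Choose $K\ge1/s$ so large that $P(B_K\le\delta_a-4s)\ge1-\varepsilon_*-2\varepsilon$, $1/(2Ks^2)\le\varepsilon$ and $e^{-\kappa Ks^4/16}\le\varepsilon$.
- Choose $w>0$ with $2Kw\le\varepsilon$, $5w<\delta_a$ and $\theta_a+2w<h$.

For small $d$ we have $|f_R-f_*|\le2w$. By (C2), w.p. at least $1-\varepsilon_*-4\varepsilon$, both (12) and $\beta_{R,K}\le\delta_a-4s\le\beta^\circ_K$ hold.

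Let $k_1:=\lfloor K(s/(4\sigma))^4\rfloor=O(d^{-4/3})$. On the above event, $4\sigma\le D_k\le4s$ for $K\le k\le k_1$. At these states $q(D_k)\le D_k/4$ and $\beta_k^\circ\ge\ell$, so $f_R\le f^\circ$ there. By (C1), $\beta_{R,k_1}\le z-4\sigma$. Hence
$$\delta_ak_1-X_{R,k_1}\ge4\sigma k_1\ge\frac{Ks^4}{128\,d}.\tag{13}$$
Thus the $\mathcal F_{k_1}$-measurable event (13) has probability at least $1-\varepsilon_*-4\varepsilon$.

We have $f_R\le\delta_a-\kappa d$ on $[0,\delta_a]$. By Hoeffding's lemma, the process
$$\exp\{8\kappa d\,(X_{R,k}-\delta_ak)\},\qquad k\ge k_1,$$
stopped when it first exceeds $1$, is a supermartingale. Given (13), it ever exceeds $1$ w.p. at most $e^{-\kappa Ks^4/16}\le\varepsilon$. So $e_R\le\varepsilon_*+5\varepsilon$ for all $n\ge k_1$.

*Step 3: the fake post.* On $[0,z-w]$ we have $g_F\ge g_R\ge w/4$. Choose $K_0\ge4/(\varepsilon w^2)$, and then $K_1$ with $w\Lambda(K_0,K_1)\ge4$. By (6) and Lemma 2(b), $\beta_{F,K_1}\ge z-2w$ w.p. at least $1-\varepsilon$.

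Start a new linear urn as in Step 1, with $(s,K)$ replaced by $(w,K_1)$. It satisfies (12) w.p. at least $1-\varepsilon$, and then $0<D_k\le4w$ for all $k\ge K_1$. At these states $q(D_k)\ge D_k/4$, so $f_F\ge f^\circ$ there. By (C1), w.p. at least $1-2\varepsilon$,
$$\beta_{F,k}\ge z-4w(2K_1/k)^{1/4}\ge z-\sigma\qquad\text{for all }k\ge k_2,\tag{14}$$
where $k_2:=\lceil2K_1(4w/\sigma)^4\rceil=O(d^{-4/3})$.

On the event (14), the deficit at time $k_2$ satisfies
$$\delta_ak_2-X_{F,k_2}\le(\sigma+\kappa d)k_2\le C_1/d$$
for a constant $C_1$. Also $f_R(z-\sigma)=z$, so monotonicity and (4) give
$$f_F(\beta_{F,k})\ge H(z)\ge\delta_a+\kappa d\qquad\text{for all }k\ge k_2.$$

Choose $M\ge\max\{8C_1/\kappa,\ 80/(\kappa^2\varepsilon)\}$ and put $k_3:=\lceil M/d^2\rceil$. For small $d$, $k_2\le k_3/8$. Let $Y$ count the indices $k\in(k_2,k_3]$ with $U_k\le\delta_a+\kappa d$. On (14), $X_{F,k_3}-X_{F,k_2}\ge Y$. By Chebyshev's inequality, $Y\ge EY-\kappa dk_3/8$, except w.p. at most $16/(\kappa^2M)$. On these events,
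$$X_{F,k_3}-\delta_ak_3\ge-\frac{C_1}d+\kappa d(k_3-k_2)-\frac{\kappa dk_3}8\ge\frac{\kappa dk_3}2.$$

Finally, (6) gives $W_{k_3}\le\kappa d/4$, except w.p. at most $64/(\kappa^2M)$. Also, $g_F\ge w$ on $[\delta_a+\kappa d/4,\ \theta_a+w)$. Apply Lemma 2(b) from time $k_3$, with $x=\delta_a+\kappa d/2$, $y=\theta_a+w$ and $\rho=\kappa d/4$. It gives
$$\beta_{F,n}\ge\theta_a+w-\kappa d/4\ge\theta_a\qquad\text{for all }n\ge e^{1+1/w}k_3.$$
The total exceptional probability is at most $2\varepsilon+80/(\kappa^2M)\le3\varepsilon$. Both error bounds therefore hold for all $n\ge C/d^2$, with $C:=2Me^{1+1/w}$. ∎
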